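\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Ann}{Ann}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Virasoro Constraints, Pure Spinors\\ and Rank Two Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We find all formal solutions of the charged BKP hierarchy that satisfy the
Virasoro constraints of the symmetric or of the symplectic matrix integral,
for a potential $V$ such that $V'$ is rational and $e^V$ is not meromorphic
at infinity. They are the pure spinors in finite-dimensional spin modules
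attached to rank two meromorphic connections. When the endpoints of the
spectrum move, the connection is deformed isomonodromically, and its
Jimbo--Miwa--Ueno tau-function is bilinear in BKP tau-functions. For
polynomial $V$ of degree at least two, without endpoints, we count the
parameters and single out the matrix integrals. In that case the fermionic
Virasoro fields with central charge other than $-2$ admit only constant
solutions.
\end{abstract}

\section{Introduction}

Van de Leur \cite{vdL} showed that the generating series of the symmetric
matrix integrals, and also that of the symplectic ones, is a pure spinor in a
fermionic Fock space. It therefore solves the charged BKP hierarchy of
\cite{KvdL}. In the same language he derived the Virasoro constraints of
Adler and van Moerbeke \cite{AvM1}, and he observed that they leave the
annihilator of the spinor invariant. We ask the converse question:
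\emph{which pure spinors satisfy these constraints?}

Let us write down both systems of equations. Let $\hat F$ be the space of all
formal sums $\tau=\sum_{m\in\Z}\tau_m(t)q^m$ with
$\tau_m\in\C[[t_1,t_2,\dots]]$. The fermions act on it by
\[
\psi^\pm(z)=q^{\pm1}z^{\pm q\partial_q}
\exp\Big(\pm\sum_{k>0}t_kz^k\Big)
\exp\Big(\mp\sum_{k>0}\frac{z^{-k}}{k}\frac{\partial}{\partial t_k}\Big),
\qquad \psi_0=-\frac{(-1)^{q\partial_q}}{\sqrt2}.
\]
With $\Res$ denoting the coefficient of $z^{-1}$, the BKP hierarchy is
\begin{equation}\label{BKP}
\Res\big(\psi^+(z)\tau\otimes\psi^-(z)\tau+\psi^-(z)\tau\otimes\psi^+(z)\tau\big)
+\psi_0\tau\otimes\psi_0\tau=\tfrac12\,\tau\otimes\tau .
\end{equation}
Let $V'=g/f$, where $f,g$ are polynomials and $f$ is monic. Throughout we
assume that $e^V$ is not meromorphic at infinity:
\begin{equation}\label{ass}
V'(z)\ \text{is not of the form}\ k/z+O(z^{-2})\ \text{with}\ k\in\Z .
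\end{equation}
This holds whenever $\deg g\ge\deg f$. Put
$\alpha(z)={:}\psi^+(z)\psi^-(z){:}$ and
\[
L^\nu(z)=\tfrac12{:}\alpha(z)^2{:}+(\tfrac12-\nu)\alpha'(z),\qquad
T^\nu_u=\Res\, u(z)\big(L^\nu(z)+V'(z)\alpha(z)\big).
\]
The Virasoro field $L^\nu$ has central charge $-12\nu^2+12\nu-2$. Let
$c_1,\dots,c_r$, $r\ge0$, be distinct points at which $f\neq0$, the
endpoints, and let $\Delta_1,\dots,\Delta_r\in\C$. The Virasoro constraints
are
\begin{equation}\label{Vir}
T^\nu_u\,\tau=\sum_{i=1}^r\Big(u(c_i)\frac{\partial}{\partial c_i}
+\Delta_i\,u'(c_i)\Big)\tau\qquad\text{for all }u\in f\,\C[z].
\end{equation}
The constraints of \cite{vdL} have $\Delta_i=0$, with $\nu=1$ in the
symmetric and $\nu=0$ in the symplectic case.

To describe the answer for $\nu=1$, put
\[
h=f\prod_{i=1}^r(z-c_i),\qquad n=\deg h,\qquad d=\deg g+r,\qquad
\sigma_3=\diag(1,-1).
\]
Consider the matrices $\Phi$ over $\C((z^{-1}))$ such that
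\begin{equation}\label{conn}
\det\Phi=h,\qquad \Phi'-V'\sigma_3\Phi=\Phi A,\qquad hA\ \text{is polynomial},
\end{equation}
and
\begin{equation}\label{adm}
h\Big(\det(A+V')+\sum_{i=1}^r\frac{2\Delta_i}{(z-c_i)^2}\Big)\in\C[z].
\end{equation}
Thus $A$ is a rational connection of rank two, and $\Phi$ diagonalizes it
formally at infinity. To the module $M=\Phi\,\C[z]^2$ we attach a subspace
$S_M\subset\hat F$ of dimension $2^d$. It is a spin module of $so(2d+1)$,
built on the first cohomology of the de Rham complex $M\to h^{-1}M$.

Our main result, Theorems \ref{main} and \ref{moving}, is that the nonzero
solutions of (\ref{BKP}) and (\ref{Vir}), with coefficients holomorphic in
the $c_i$, are exactly the pure spinors in the spaces $S_M$, transported
along the isomonodromic deformation of $M$. Moreover, $S_M$ has a basis of
solutions $\tau^J$, $J\subset\{1,\dots,d\}$, such that
\begin{equation}\label{Z}
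Z_m=\sum_{J\subset\{1,\dots,d\}}(-1)^{\sum_{j\in J}j}\;
\tau^J_m(0)\,\tau^{J^c}_{m+d}(0)
\end{equation}
is, unless it vanishes identically, the Jimbo--Miwa--Ueno tau-function
\cite{JMU} of this deformation in the variables $c_i$ (Theorem \ref{jmu}).

The case $\nu=0$ follows by a symmetry (Section 7). For polynomial $V$ of
degree $d+1\ge2$ and $r=0$ we can say more. If $\nu\ne0,1$, all solutions
are constant. If $\nu=0$ or $1$, the solutions depend, up to a scalar, on
$2d-1+d(d+1)/2$ parameters. The conditions $\tau_0=1$ and $\tau_m=0$ for
$m<0$ then leave exactly the symplectic integrals over combinations of
contours if $\nu=0$. If $\nu=1$ they leave an explicit family of integrals
with $d(d+3)/2$ parameters (Section 8).

Reading Virasoro constraints as the invariance of a subspace goes back to Kac
and Schwarz \cite{KS}. For the Hermitian model, the link between string
equations and isomonodromy is due to Moore \cite{Mo} and to Fokas, Its and
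Kitaev \cite{FIK}. Eynard \cite{Ey} solved the Hermitian constraints for
functionals of finitely many eigenvalues, and Cassia, Lodin and Zabzine
\cite{CLZ} compared their general solution with the Hirota equations. For the
matrix integrals themselves, where $\Phi$ is triangular, the operator
$\partial+V'$ is known to relate the Pfaffian and Hermitian theories
\cite{Wi,AvM2}.

Connections have also been associated with central charge $-2$ in conformal
field theory. Bershtein and Shchechkin \cite{BS} wrote a Painlev\'e III
tau-function bilinearly in series of $c=-2$ conformal blocks, and with
Grigorev \cite{BGS} they related such tau-functions to a Riemann--Hilbert
problem. Formula (\ref{Z}) is a bilinear relation of this kind. Feigin and
Lentner \cite{FL} twisted symplectic fermions by a connection. The Clifford
form of our Section 3, and a local version of the determinant term in
(\ref{Q}), appear in their work. In these papers the connection or its
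monodromy is given in advance. What is new here is that the BKP hierarchy and
the constraints force a connection to exist, so that the list of solutions is
complete.

\section{Pure spinors in the completed Fock space}

We use the following facts about spinors \cite{Ch,KvdL}. Let $H$ be a space
of dimension $2d$ with a nondegenerate symmetric form. Its Clifford algebra
has a unique irreducible module, an exterior algebra on generators
$\theta_1,\dots,\theta_d$. Let $\psi_0$ act on it as $\pm1/\sqrt2$ times the
parity. A nonzero element is \emph{pure} if its annihilator in
$H\oplus\C\psi_0$ has dimension $d$. The pure spinors are the nonzero
solutions of the finite-dimensional version of (\ref{BKP}). Up to scalars
they form the variety of maximal isotropic subspaces of $H\oplus\C\psi_0$,
which has dimension $d(d+1)/2$. Those with constant term $1$ are
\begin{equation}\label{cell}
\exp\Big(\sum_{i<j}s_{ij}\theta_i\theta_j\Big)\Big(1+\sum_j\rho_j\theta_j\Big).
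\end{equation}

Put $K=\C((z^{-1}))$, $K_-=z^{-1}\C[[z^{-1}]]$ and
$U_{a,b}=z^aK_-\oplus z^bK_-\subset K^2$. Rational functions are expanded at
infinity. For $v=(v_1,v_2)\in K^2$ the operator
$\psi(v)=\Res(v_1\psi^++v_2\psi^-)$ is defined on $\hat F$, and
\[
\psi(v)\psi(w)+\psi(w)\psi(v)=(v,w):=\Res(v_1w_2+v_2w_1).
\]
We identify $v$ with $\psi(v)$ and extend the form to $K^2\oplus\C\psi_0$ by
the anticommutator. The functional $\langle m|:\tau\mapsto\tau_m(0)$
satisfies
\begin{equation}\label{covac}
\langle m|\,\psi(v)=0\qquad\text{for }v\in U_{-m,m}.
\end{equation}

Any vector of the standard basis, a Schur function times $q^m$, can serve as
the vacuum. It determines a splitting $K^2=U\oplus U^*$ into isotropic
subspaces. Here $U$ is spanned by the monomials $(z^k,0)$, $(0,z^k)$ that
kill the vector, and $U^*$ consists of all series in the other monomials. The
space $U^*$ is the full dual of $U$ and is commensurable with $U_{0,0}$. Then
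$\hat F$ is the space of all alternating forms on $U$, on which $U$ acts by
contraction and $U^*$ by multiplication.

For a $2$-form $\beta$ on $U$, multiplication by $e^\beta$ is invertible and
\[
e^\beta\psi(x)e^{-\beta}=\psi\big(x-\beta(x,\cdot)\big),\qquad x\in U.
\]
Since $\beta$ is skew, $e^\beta\otimes e^\beta$ commutes with the operator on
the left of (\ref{BKP}). So $e^\beta$ preserves the set of BKP solutions.

\begin{lemma}\label{ann}
Let $\tau\neq0$ solve (\ref{BKP}), and let
$W=\Ann\tau\subset K^2\oplus\C\psi_0$. Then $W$ is maximal isotropic,
$W\cap U_{0,0}$ has finite dimension, and $W+U_{0,0}$ has finite codimension.
\end{lemma}

\begin{proof}
Take as the vacuum a basis vector that occurs in $\tau$, and let $\ell$
extract its coefficient. Applying $1\otimes\ell$ to (\ref{BKP}) gives
$v\tau=\tau$ for some $v\in U^*\oplus\C\psi_0$. Applying
$1\otimes\ell\psi(x)$, $x\in U$, gives $(x+v_x)\tau\in\C\tau$ for some
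$v_x\in U^*\oplus\C\psi_0$. Hence $W$, which is clearly isotropic, contains
the graph of a linear map $U\to U^*\oplus\C\psi_0$. An isotropic vector of
$U^*\oplus\C\psi_0$ lies in $U^*$, and it is zero if it is orthogonal to this
graph. So the graph is maximal isotropic and equals $W$.
\end{proof}

\begin{lemma}\label{spin}
Let $I$ be an isotropic subspace with $K^2=I\oplus U_{-m,m+k}$, $k\ge0$. Then
$H=I^\perp/I$ has dimension $2k$, and
$S(I)=\{\tau\in\hat F:\psi(I)\tau=0\}$ is the irreducible module of its
Clifford algebra. The nonzero BKP solutions in $S(I)$ are its pure spinors.
\end{lemma}

\begin{proof}
Take $q^m$ as the vacuum, so that $U^*=U_{-m,m}$. The space
$U_2=U\cap U_{-m,m+k}$ has dimension $k$, and $I$ is the graph of a map
$\phi:U_1\to U^*$, where $U=U_1\oplus U_2$. By isotropy there is a unique
$2$-form $\beta$ that vanishes on $U_2\times U_2$ and has
$\beta(x,\cdot)=-\phi(x)$ for $x\in U_1$. Conjugating by $e^\beta$, we may
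assume that $I=U_1$. Then $S(I)$ is the space of alternating forms on
$U/U_1$, we have $H=U/U_1\oplus(U/U_1)^*$, and (\ref{BKP}) restricts to its
finite-dimensional version.
\end{proof}

If the projection onto $I$ along $U_{-m,m+k}$ has entries holomorphic in some
parameters, this proof gives holomorphic bases of $H$ and $S(I)$.

\section{Lattices with a connection}

A \emph{lattice} is a module $M=\Phi\,\C[z]^2$ with $\Phi\in GL_2(K)$. We
write $\det M$ for $\det\Phi$, which is defined up to a constant. For the
skew form $\omega(a,b)=\Res(a_1b_2-a_2b_1)$, the orthogonal complement of $M$
is
\begin{equation}\label{dual}
M^\vee=(\det M)^{-1}M .
\end{equation}
The degree of an element of $K^2$ is the highest power of $z$ in it.

\begin{lemma}\label{lat}
(a) Let $N\subset K^2$ be a $\C[z]$-submodule with
$\dim N\cap U_{0,0}<\infty$. Then $N$ has a basis whose leading coefficient
vectors are linearly independent. If also $N+U_{0,0}$ has finite codimension,
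then $N$ is a lattice.

(b) Let $M$ be a lattice with $\det M=h$. Call $m\in\Z$ \emph{regular} if
$M\cap U_{-m,m+n}=0$. Regular $m$ exist. For each of them $M$ has a unique
basis matrix of the form
\begin{equation}\label{norm}
\Phi=\diag(z^{-m},z^{m+n})\big(1+O(z^{-1})\big),
\end{equation}
and $K^2=M\oplus U_{-m,m+n}$.
\end{lemma}

\begin{proof}
(a) The degrees of nonzero elements of $N$ are bounded below. The
coefficients of $z^k$ in the elements of degree $\le k$ form a subspace of
$\C^2$ that increases with $k$. Choose elements of least degree whose leading
coefficients form a basis adapted to this filtration. They are independent
over $K$, and they generate $N$ by the division algorithm. Under the last
hypothesis there are two of them.

(b) By (a), the lattice $\diag(z^m,z^{-m-n})M$ has such a basis $e,e'$ of
degrees $-k,k$ with $k\ge0$. For polynomials $p,p'$ we have
$\deg(pe+p'e')=\max(\deg p-k,\deg p'+k)$. So $m$ is regular exactly when
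$k=0$, and then the last assertions follow.

Let $k>0$. Replacing $m$ by $m\pm1$ multiplies the lattice by
$\diag(z^{\pm1},z^{\mp1})$. For a suitable sign the image of $e$ has degree
exactly $1-k\le0$. If the new value $k'$ is positive, this image, being part
of a basis, is a constant multiple of the new first basis vector, so
$k'=k-1$. In any case $k'<k$, and we repeat.
\end{proof}

Until Section 7 we take $\nu=1$ and write $T_u=T^1_u$. Put
$D_\pm=\partial_z\pm V'$. By (\ref{ass}), $D_\pm$ maps $z^aK_-$ bijectively
onto $z^{a+d-n}K_-$ for every $a$. Define bijections of $K^2$ by
\[
\pi=\diag(D_-,1),\qquad \iota=\diag(1,D_+),\qquad
\nabla=\pi\iota=\partial_z-V'\sigma_3 .
\]
Since $\Res\,pD_+s=-\Res\,sD_-p$, we have
\begin{equation}\label{adj}
(\iota a,v)=\omega(a,\pi v).
\end{equation}
In terms of fermions,
\begin{equation}\label{Tfield}
L^1(z)+V'(z)\alpha(z)=-{:}\psi^+(z)\,D_-\psi^-(z){:}\,.
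\end{equation}
Hence $[T_u,\psi^+]=D_+(u\psi^+)$, $[T_u,\psi^-]=uD_-\psi^-$ and
$[T_u,\psi_0]=0$. In other words,
\begin{equation}\label{key}
[T_u,\psi(v)]=-\psi(\iota\,u\,\pi v).
\end{equation}
The classification rests on this factorization. It converts invariance under
vector fields into invariance under multiplication by polynomials.

Call a lattice \emph{stable} if $h\nabla M\subset M$. Writing
$\nabla\Phi=\Phi A$, this says that $hA$ is polynomial. Note that
$\tr A=(\det\Phi)'/\det\Phi$. A stable lattice with $\det M=h$, that is, one
given by (\ref{conn}), will be called an \emph{$h$-lattice}. It is
\emph{admissible} if (\ref{adm}) holds. This does not depend on the basis,
because a change of basis alters $hA$ modulo $h$ only by conjugation.

Let $M$ be an $h$-lattice. By (\ref{dual}) and (\ref{adj}),
\begin{equation}\label{perp}
(\iota M)^\perp=\pi^{-1}(h^{-1}M)\supset\iota M,
\end{equation}
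so $\iota M$ is isotropic. For regular $m$, applying $\iota$ and
$\pi^{-1}h^{-1}$ to the decomposition in Lemma \ref{lat} gives
\begin{equation}\label{split}
K^2=\iota M\oplus U_{-m,m+d},\qquad K^2=(\iota M)^\perp\oplus U_{-m-d,m}.
\end{equation}
By Lemma \ref{spin}, the spaces
\[
H_M=(\iota M)^\perp/\iota M\cong h^{-1}M/\nabla M,\qquad S_M=S(\iota M)
\]
have dimensions $2d$ and $2^d$, and $S_M$ is the spin module of
$H_M\oplus\C\psi_0$.

\section{The tensor square of the spin module}

Let $M$ be an $h$-lattice. Choose dual bases $\theta_j$, $\theta_j^*$ of two
complementary isotropic subspaces of $H_M$. Let $\tau^\emptyset\neq0$ be an
element of $S_M$ killed by all $\theta_j^*$, and put
\[
\tau^J=\theta_{j_1}\cdots\theta_{j_k}\tau^\emptyset,\qquad
J=\{j_1<\dots<j_k\}.
\]
These pure spinors form a basis of $S_M$. Define $Z_m$ by (\ref{Z}).

On $\hat F\otimes\hat F$ consider the operators
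\[
\psi_1(v)=\psi(v)\otimes1,\quad \psi_2(v)=(-1)^{q\partial_q}\otimes\psi(v),\quad
\chi=\frac{\psi_1+\mathrm i\psi_2}{\sqrt2},\quad
\bar\chi=\frac{\psi_1-\mathrm i\psi_2}{\sqrt2}.
\]
The $\chi(v)$ anticommute, so do the $\bar\chi(v)$, and
$\chi(v)\bar\chi(w)+\bar\chi(w)\chi(v)=(v,w)$. Let $\epsilon=\pm1$ be the
parity of $\tau^\emptyset$, and let $\mathrm{sg}(J,J^c)$ be the sign of the
shuffle. Put
\[
\Theta=\chi(\theta_1)\cdots\chi(\theta_d)\,\tau^\emptyset\otimes\tau^\emptyset
=2^{-d/2}\sum_J\mathrm{sg}(J,J^c)\,(\mathrm i\epsilon)^{d-|J|}\,
\tau^J\otimes\tau^{J^c}.
\]
Then
\begin{equation}\label{kill}
\chi(v)\Theta=0\ \text{ for }v\in(\iota M)^\perp,\qquad
\bar\chi(v)\Theta=0\ \text{ for }v\in\iota M .
\end{equation}
Let $\ell=\langle m|\otimes\langle m+d|$. Only sets $J$ of one parity
contribute to $\ell\Theta$, and
$\mathrm{sg}(J,J^c)=(-1)^{\sum_{j\in J}j-|J|(|J|+1)/2}$. Hence
$\ell\Theta=\kappa Z_m$, where $\kappa\neq0$ depends only on $m$, $d$ and
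$\epsilon$.

\begin{proposition}\label{square}
One has $Z_m\neq0$ if and only if $m$ is regular. In that case let $A$ be
the connection matrix in the basis (\ref{norm}). For $u\in f\,\C[z]$,
\[
\ell\,(T_u\otimes1+1\otimes T_u)\,\Theta=\Res(uQ)\;\ell\Theta,
\]
where
\begin{equation}\label{Q}
Q=\frac12\tr A^2+\frac12\Big(\frac{h'}{h}\Big)'-V'^2+V''
=-\det(A+V')+\frac{(hV')'+\frac12h''}{h}.
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{covac}), $\ell$ is killed by $\psi_1(U_{-m,m})$ and
$\psi_2(U_{-m-d,m+d})$. These two subspaces of $K^2$ have intersection
$U_{-m-d,m}$ and sum $U_{-m,m+d}$.

If $m$ is not regular, there is a nonzero $v\in(\iota M)^\perp\cap U_{-m-d,m}$.
Then $\chi(v)$ kills both $\Theta$ and $\ell$. Its anticommutator with a
suitable $\bar\chi(w)$ is $1$, so $\ell\Theta=0$.

Let $m$ be regular, and consider the span of the fermions that kill $\Theta$
or $\ell$. By (\ref{kill}) and the second splitting in (\ref{split}), it
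contains every $\chi(v)$. Modulo these, $\psi_1(v)$ and $\psi_2(v)$ are
nonzero multiples of $\bar\chi(v)$. So by the first splitting it also
contains every $\bar\chi(v)$. By induction on the length, $\ell X\Theta$ is
therefore a multiple of $\ell\Theta$ for each product $X$ of fermions. These
numbers include all coefficients of $\Theta\ne0$, so $\ell\Theta\neq0$.

Write $\langle X\rangle=\ell X\Theta/\ell\Theta$. Let $P$ be the projection
onto $U_{-m-d,m}$ along $(\iota M)^\perp$, and let $P_0$ be the projection
onto negative powers of $z$. Then $\langle\bar\chi(v)\chi(w)\rangle=(v,Pw)$,
while normal ordering subtracts $(v,P_0w)$ from $\psi(v)\psi(w)$. Since
\[
\psi_1(v)\psi_1(w)+\psi_2(v)\psi_2(w)
=\bar\chi(v)\chi(w)-\bar\chi(w)\chi(v)+(v,w)
\]
and $(v,w)=(v,P_0w)+(w,P_0v)$, we get
\[
G(v,w):=\sum_{k=1,2}\langle{:}\psi_k(v)\psi_k(w){:}\rangle
=(v,(P-P_0)w)-(w,(P-P_0)v).
\]
Put $\Psi=h^{-1}\Phi$. The operator $\pi P\pi^{-1}$ projects onto
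$U_{-m-n,m}=\Psi U_{0,0}$ along $\Psi\,\C[z]^2$. So it equals
$\Psi P_0\Psi^{-1}=P_0+R$, where $R=[\Psi,P_0]\Psi^{-1}$. Take $v=\iota(p,0)$
and $w=\iota(0,s)$. Then (\ref{adj}) gives
\[
G(v,w)=\Res\big(p\,R_{22}D_+s+s\,R_{11}D_-p+s\,[V',P_0]\,p\big).
\]
For $\phi\in K$ one has
$([\phi,P_0]p)(y)=\Res_z\frac{\phi(y)-\phi(z)}{y-z}\,p(z)$. Thus $R$ has the
kernel
\[
R(y,z)=\frac{\Psi(y)\Psi(z)^{-1}-1}{y-z}
=B(y)+\frac{z-y}{2}\,(B'-B^2)(y)+\cdots,\qquad B=\Psi'\Psi^{-1}.
\]
As $\psi(w)=-\Res\,sD_-\psi^-$, the expectation of
$-{:}\psi^+(y)D_-\psi^-(z){:}$, summed over the two factors, is
\[
-(\partial_z-V'(z))R_{22}(y,z)-(\partial_y+V'(y))R_{11}(z,y)
+\frac{V'(y)-V'(z)}{y-z}.
\]
This series lies in $\C[[y^{-1},z^{-1}]][y,z]$, so we may set $y=z$. By
(\ref{Tfield}), the stated identity holds with
\[
Q=\tfrac12\tr(B^2-B')-V'\tr(\sigma_3B)+V''
=\tfrac12\tr(B-V'\sigma_3)^2-\tfrac12\tr B'-V'^2+V''.
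\]
Finally, $B-V'\sigma_3=\Psi(A-h'/h)\Psi^{-1}$ and $\tr A=h'/h=-\tr B$. This
gives both expressions in (\ref{Q}).
\end{proof}

\section{Virasoro constraints}

We first fix the endpoints. For $u\in h\,\C[z]$ the derivatives drop out of
(\ref{Vir}), leaving
\begin{equation}\label{frozen}
T_u\tau=\sum_{i=1}^r\Delta_iu'(c_i)\,\tau\qquad\text{for all }u\in h\,\C[z].
\end{equation}
If $r=0$ these are all the constraints.

\begin{theorem}\label{main}
Assume (\ref{ass}). A nonzero $\tau\in\hat F$ satisfies (\ref{BKP}) and
(\ref{frozen}) if and only if it is a pure spinor in $S_M$ for some
admissible lattice $M$. If $h=1$, then $M$ is uniquely determined by $\tau$.
\end{theorem}

\begin{proof}
Let $M$ be any $h$-lattice and $u\in h\,\C[z]$. For $v\in(\iota M)^\perp$ we
have $u\pi v\in M$ by (\ref{perp}). So (\ref{key}) shows that $T_u$ preserves
$S_M$ and commutes there with $H_M$. By Schur's lemma it acts on $S_M$ as a
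scalar. Since $\Theta\in S_M\otimes S_M$, Proposition \ref{square} identifies
this scalar as
\[
\tfrac12\Res(uQ)=-\tfrac12\Res\big(u\det(A+V')\big).
\]
Also $u'(c_i)=\Res\,u\,(z-c_i)^{-2}$. Hence a nonzero element of $S_M$
satisfies (\ref{frozen}) exactly when $M$ is admissible. By Lemma \ref{spin},
it remains to show that every solution lies in $S_M$ for some $h$-lattice.

Let $\tau$ be a nonzero solution and $W=\Ann\tau$. Extend $\pi$ by
$\pi\psi_0=0$. As in \cite[Section 9]{vdL}, the constraints imply
$[T_u,W]\subset W$, that is,
\[
\iota\,u\,\pi W\subset W\qquad\text{for all }u\in h\,\C[z].
\]
Let $N$ be the $\C[z]$-module generated by $h\pi W$. Then $\iota N\subset W$
and $h\pi W\subset N$. By Lemma \ref{ann}, the first inclusion shows that
$N\cap U_{0,0}$ has finite dimension, and the second that $N+U_{0,0}$ has
finite codimension. So $N$ is a lattice. It is stable, because
\[
h\nabla N=h\pi\iota N\subset h\pi W\subset N .
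\]
As $W$ is isotropic, $\omega(N,\pi W)=(\iota N,W)=0$. Thus
$N\subset hN^\vee$, and (\ref{dual}) gives $\det N=hp$ with $p$ a polynomial.
By stability, $h(hp)'/(hp)$ is a polynomial. Hence every zero of $p$ is a
zero of $h$.

We now enlarge $N$. If $N_1$ is a stable lattice and $h(\zeta)=0$, then
$(z-\zeta)^{-1}N_1$ is stable too. So $h\nabla$ acts on the two-dimensional
space $(z-\zeta)^{-1}N_1/N_1$. The preimage of an eigenline is a stable
lattice with determinant $\det N_1/(z-\zeta)$. Doing this for each zero of
$p$, with multiplicity, we obtain an $h$-lattice $M\supset N$.

Now $\pi W\subset h^{-1}N\subset h^{-1}M=M^\vee$, so $\iota M$ is orthogonal
to $W$. Since $\iota M$ is isotropic and $W$ is maximal isotropic,
$\iota M\subset W$. This means that $\tau\in S_M$.

Finally let $h=1$, and let $M$ be any $h$-lattice with $\tau\in S_M$. Then
$\pi W\subset M^\vee=M$, so $N\subset M$. Here $p$ has no zeros, so both
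determinants are constant and $M=N$.
\end{proof}

\section{Moving endpoints and isomonodromic tau-functions}

Let $r\ge1$, and let $\mathcal C$ be the universal cover of the space of
$r$-tuples of distinct points of $\C\setminus f^{-1}(0)$. It is contractible
\cite{FN}. Write $\partial_i=\partial/\partial c_i$ and
\[
u_i=\frac{h(z)}{(z-c_i)h'(c_i)},\qquad
\mathcal D_i=\partial_i+\sum_k\Delta_ku_i'(c_k)-T_{u_i}.
\]
Then $u_i\in f\,\C[z]$ and $u_i(c_k)=\delta_{ik}$. So (\ref{Vir}) is
equivalent to (\ref{frozen}) together with $\mathcal D_i\tau=0$ for all $i$.

Let $M^0=\Phi^0\C[z]^2$ be admissible at $c^0\in\mathcal C$, with connection
matrix $A^0$. We deform it by the gluing construction of Malgrange
\cite{Ma}. As $\mathcal C$ is contractible, the flat bundle $\partial_z+A^0$
extends uniquely from the fibre over $c^0$ to the complement of $h=0$ in
$\C\times\mathcal C$. Near the divisor $z=c_i$ it is the pull-back of the
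original bundle under the map $z-c_i+c_i^0$. Near a zero of $f$, and near
infinity, it is the pull-back under the map $z$. These identifications extend
it to a holomorphic bundle on $\mathbb P^1\times\mathcal C$ with a flat
meromorphic connection.

A section over $\C\times\{c\}$ that is meromorphic at infinity is given there
by a vector $p(z)$ in the original frame. The series $\Phi^0p$ form a lattice
$M(c)$, and the covariant derivatives become $\nabla$ and $\partial_i$. The
germs of the connection at its poles are only translated. So $M(c)$ is stable
and satisfies (\ref{adm}), which is a local condition at the zeros of $h$.
For the same reason $\tr A-h'/h$ is a polynomial. It is also $O(z^{-1})$,
hence zero, and $\det M(c)=h$. Thus $M(c)$ is admissible.

Modify the bundle at infinity by calling $p$ holomorphic when
$\Phi^0p\in zU_{-m,m+n}$. By Lemma \ref{lat}, its restriction to
$\mathbb P^1\times\{c\}$ is then trivial exactly when $m$ is regular for
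$M(c)$. Triviality is an open condition, and trivializations can be chosen
holomorphically in $c$. So near every point of $\mathcal C$ some basis
(\ref{norm}) exists and is holomorphic in $c$. The projection onto $\iota M$
in (\ref{split}) is $\iota\Phi(1-P_0)\Phi^{-1}\iota^{-1}$. By the remark
after Lemma \ref{spin}, the spaces $H_{M(c)}$ and $S_{M(c)}$ form holomorphic
vector bundles.

The covariant derivative along $\partial_i+u_i\partial_z$ has no finite
poles, because $u_i$ is divisible by $f$ and $u_i-\delta_{ik}$ by $z-c_k$.
Thus $\partial_i+u_i\nabla$ preserves the sections of $M(c)$. In the basis
(\ref{norm}) one has $\Phi^{-1}\partial_i\Phi=O(z^{-1})$, so this is
Schlesinger's deformation equation
\[
\partial_i\Phi=-\Phi\,\frac{\res_{z=c_i}A}{z-c_i}.
\]
By (\ref{key}),
\[
[\mathcal D_i,\psi(v)]=\psi(\partial_iv+\iota u_i\pi v),\qquad
[\mathcal D_i,\psi(\iota a)]=\psi\big(\iota(\partial_i+u_i\nabla)a\big).
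\]
Hence the $\mathcal D_i$ define a connection on the bundle $S_{M(c)}$. It is
compatible with the Clifford action and with an orthogonal connection on
$H_{M(c)}$. In particular, parallel transport preserves pure spinors.

These connections are flat. Indeed, the relation $[T_u,T_v]=T_{u'v-uv'}$
gives
\[
[\mathcal D_i,\mathcal D_j]=\sum_k\Delta_kw'(c_k)-T_w,\qquad
w=\partial_iu_j-\partial_ju_i+u_iu_j'-u_ju_i' .
\]
The polynomial $w$ is divisible by $f$. Differentiating
$u_j(c_k)=\delta_{jk}$ shows that it vanishes at all $c_k$. So
$w\in h\,\C[z]$, and the commutator vanishes on $S_{M(c)}$ by admissibility.
Flatness on $H_{M(c)}$ follows, since the Clifford action is faithful.

Finally, the equations $\mathcal D_i\tau=0$ determine all Taylor coefficients
of $\tau$ at $c^0$ from $\tau(c^0)$. Together with Theorem \ref{main} this
proves:

\begin{theorem}\label{moving}
Assume (\ref{ass}) and $\nu=1$. If $M^0$ is admissible at $c^0$, every pure
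spinor in $S_{M^0}$ extends uniquely to a solution $\tau(c)\in S_{M(c)}$ of
(\ref{BKP}) and (\ref{Vir}) whose coefficients are holomorphic on all of
$\mathcal C$. Every nonzero solution with holomorphic coefficients on a
connected open subset of $\mathcal C$ is obtained in this way.
\end{theorem}

Now choose $\theta_j$, $\theta_j^*$ and $\tau^\emptyset$ in Section 4 to be
flat sections. Then all $\tau^J$ solve (\ref{BKP}) and (\ref{Vir}), and
Proposition \ref{square} gives
\[
\partial_i\log Z_m=\Res(u_iQ)-2\sum_k\Delta_ku_i'(c_k)=\Res(u_iQ_1),\qquad
Q_1=Q-\sum_k\frac{2\Delta_k}{(z-c_k)^2}.
\]
By (\ref{adm}) and (\ref{Q}), $hQ_1$ is a polynomial. So the only finite pole
of $u_iQ_1$ is at $c_i$, and it is at most simple, with residue
$\res_{z=c_i}Q$. In the first expression in (\ref{Q}) only $\tr A^2$
contributes to this residue. We obtain:

\begin{theorem}\label{jmu}
For this basis $\tau^J$, the function $Z_m$ in (\ref{Z}) is holomorphic on
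$\mathcal C$. It vanishes exactly where $M(c)$ has no basis of the form
(\ref{norm}). Elsewhere, with $A$ the connection matrix in that basis,
\[
\frac{\partial\log Z_m}{\partial c_i}=\frac12\res_{z=c_i}\tr A^2,\qquad
i=1,\dots,r .
\]
\end{theorem}

These are the defining equations of the Jimbo--Miwa--Ueno tau-function in the
variables $c_i$. For example, let $V=a\log z+b\log(1-z)$ with $a+b\notin\Z$,
and let $r=1$. Then $A$ is Fuchsian with poles at $0,1,c_1,\infty$, and
$d=2$. So $Z_m$ is a Painlev\'e VI tau-function, and
\[
\pm Z_m=\tau_m(0)\,\tilde\tau_{m+2}(0)-\tilde\tau_m(0)\,\tau_{m+2}(0),
\]
where $\tau,\tilde\tau$ are the two basis elements with the parity of $m$.

\section{The symplectic constraints and other central charges}

The substitution $\tau(t,q)\mapsto\tau(-t,q^{-1})$ interchanges $\psi^+$ and
$\psi^-$. It preserves (\ref{BKP}), and it turns $T^\nu_u$ for the potential
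$V$ into $T^{1-\nu}_u$ for $-V$. Theorems \ref{main} and \ref{moving}
therefore classify the solutions for $\nu=0$ as well. One has only to
interchange $\iota$ and $\pi$, and to replace $\det(A+V')$ by $\det(A-V')$ in
(\ref{adm}). The solutions are then the pure spinors killed by $\pi M$.

The values $\nu=0,1$ are those with central charge $-2$. To treat the others,
suppose that $V$ is a polynomial and $h=1$. We will use twice that a series
$\phi\in K^\times$ with $\phi'/\phi\in\C[z]$ is constant. First, a stable
lattice $N$ has constant determinant. Second, by Lemma \ref{lat}(a),
\begin{equation}\label{line}
N\cap(K\oplus0)\neq0\quad\Longrightarrow\quad N\cap(K\oplus0)=\C[z]\oplus0,
\end{equation}
and likewise for $0\oplus K$.

\begin{proposition}
Let $V$ be a nonconstant polynomial, $f=1$, $r=0$ and $\nu\neq0,1$. Then the
only solutions of (\ref{BKP}) and (\ref{Vir}) are the constants.
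\end{proposition}

\begin{proof}
Let $\tau\ne0$ be a solution. We have $[T^\nu_u,\psi(v)]=-\psi(X_uv)$ with
$X_u=u\nabla+u'\diag(1-\nu,\nu)$. If we set $X_u\psi_0=0$, all $X_u$ preserve
$W=\Ann\tau$. Consider the following second difference, one of the
differentiators of \cite{BF}. Expanding it, we find
\[
X_{z^2u}X_1-2X_{zu}X_z+X_uX_{z^2}=2\nu(1-\nu)\,u\qquad\text{on }K^2 .
\]
It vanishes on $\psi_0$, and $\psi_0\notin W$. Hence $W$ lies in $K^2$ and is
a $\C[z]$-module. By Lemmas \ref{ann} and \ref{lat} it is a lattice, and it
is stable since $X_1=\nabla$.

For $v,w\in W$, the series $v_1w_2+v_2w_1$ is a polynomial by isotropy. So is
$v_1w_2-v_2w_1$, because $\det W$ is constant. Hence $v_1w_2$ is a polynomial
for all $v,w\in W$. The two entries in each row of a basis matrix are
therefore dependent over $\C[z]$, and $W$ meets both $K\oplus0$ and
$0\oplus K$. By (\ref{line}), $W\supset\C[z]^2$, so $\tau$ is constant.
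\end{proof}

\section{Symmetric and symplectic matrix integrals}

In this section $V$ is a polynomial of degree $d+1\ge2$, $f=1$ and $r=0$.
Every $h$-lattice is now admissible. Up to scalars, the solutions for $\nu=1$
correspond bijectively to the pairs formed by such a lattice $M$ and a
maximal isotropic subspace of $H_M\oplus\C\psi_0$. The same lattices serve
for $\nu=0$.

Let us list the lattices for which a given $m$ is regular. Write
(\ref{norm}) as $\Phi=z^{-m\sigma_3}Y$. Then
\[
A=\begin{pmatrix}-a&b_1\\ b_2&a\end{pmatrix}
=-\Big(V'+\frac mz\Big)Y^{-1}\sigma_3Y+O(z^{-2}).
\]
So $b_1,b_2$ have degree less than $d$. Taking determinants gives
$a=\sqrt{V'^2-b_1b_2}+m/z+O(z^{-2})$, where the root is asymptotic to $V'$.
Thus $a$ is the polynomial part of this root, and
\begin{equation}\label{hyper}
\Res\sqrt{V'^2-b_1b_2}=-m .
\end{equation}
Conversely, such a matrix $A$ has a diagonal leading term with distinct
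entries. So it has a unique formal diagonalization $Y=1+O(z^{-1})$
\cite[Section 2]{JMU}, and by the same determinant computation the diagonal
form is $-(V'+m/z)\sigma_3$. Equation (\ref{hyper}) is polynomial in the $2d$
coefficients of $b_1,b_2$, with nonzero quadratic part
$-\frac12\Res(b_1b_2/V')$. We have proved:

\begin{proposition}
For $V$ as above and $\nu=0$ or $1$, the nonzero solutions of (\ref{BKP}) and
(\ref{Vir}), up to scalars, are a union of families indexed by $m\in\Z$. The
$m$-th family is fibred in spinor varieties over the hypersurface
(\ref{hyper}) in $\C^{2d}$, and has dimension $2d-1+d(d+1)/2$.
\end{proposition}

It remains to locate the matrix integrals. There are $d+1$ sectors in which
$e^V$ decays. Let $\gamma_1,\dots,\gamma_d$ be paths from one of them to each
of the others. For $k=1,2$, the functionals
$p\mapsto\int_{\gamma_j}pe^{kV}dz$ form a basis of the functionals on $\C[z]$
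that vanish on all $p'+kV'p$; see \cite[Theorem 2.3]{Ey} with $N=1$. Let
$\varphi(z)$ be the part of $\psi^+(z)$ with nonnegative powers of $z$. Order
the points of $\gamma_j$ along the path, and put
\[
\theta_j=\int_{\gamma_j}\varphi\,e^{V}dz,\qquad
x_j=\iint\limits_{y<z\ \text{on}\ \gamma_j}\varphi(z)\varphi(y)\,e^{V(y)+V(z)}dy\,dz,\qquad
y_j=\int_{\gamma_j}\varphi'\varphi\,e^{2V}dz .
\]

\begin{theorem}\label{integrals}
For $V$ as above, consider the solutions of (\ref{BKP}) and (\ref{Vir}) with
$\tau_0=1$ and $\tau_m=0$ for $m<0$. For $\nu=1$ they are exactly the series
\begin{equation}\label{sym}
\tau=\exp\Big(\sum_js_jx_j+\sum_{i<j}s_{ij}\theta_i\theta_j\Big)
\Big(1+\sum_j\rho_j\theta_j\Big)\cdot1 .
\end{equation}
For $\nu=0$ they are exactly the series $\tau=\exp(\sum_js_jy_j)\cdot1$, that
is,
\[
\tau=\sum_{k\ge0}\frac{q^{2k}}{k!}\int_{\gamma^k}\prod_{i<j}(z_i-z_j)^4
\prod_{i=1}^k e^{2V(z_i)+2\sum_lt_lz_i^l}\,dz_i,\qquad
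\gamma=\sum_js_j\gamma_j .
\]
The complex parameters are arbitrary, and $\tau$ determines them.
\end{theorem}

\begin{proof}
Let $\tau$ be such a solution. The part of (\ref{BKP}) with charge $-1$ in
the second factor reads
$\Res\,\psi^+(z)\tau\otimes e^{-\sum_l t_lz^l}=0$. Hence $W=\Ann\tau$
contains $\C[z]\oplus0$. The lattice $M$ of $\tau$ contains $\pi W$ if
$\nu=1$, and $\iota W$ if $\nu=0$. By (\ref{line}) and $\det M=1$, it has a
basis $(1,0)$, $(C,1)$ with a unique $C\in K_-$. Such a lattice is stable
exactly when $C'-2V'C$ is a polynomial. Equivalently, the functional
$\lambda(p)=\Res\,pC$ is a combination of the $\int_{\gamma_j}pe^{2V}dz$.

For a polynomial $p$, the operator $\psi(p,0)$ anticommutes with
$\varphi(z)$, the operator $\psi(0,p)$ has anticommutator $p(z)$ with it, and
both kill $1$. For a polynomial $b$, integration by parts gives
\[
[\psi(0,D_+b),x_j]=-2\int_{\gamma_j}b\,\varphi\,e^{2V}dz,\qquad
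[\psi(0,b),y_j]=2\int_{\gamma_j}(D_+b)\,\varphi\,e^{2V}dz .
\]
Modulo $\psi(\C[z]\oplus0)$ we also have
\[
\psi(Cb,0)\equiv\lambda(b\varphi),\qquad
\psi(D_-(Cb),0)\equiv-\lambda(bD_+\varphi)=\lambda(\varphi\,D_+b).
\]

Let $\nu=1$, and write $\lambda(p)=2\sum_js_j\int_{\gamma_j}pe^{2V}dz$. These
formulas show that $\iota M$ kills $\exp(\sum_js_jx_j)\cdot1$. The $\theta_j$
are linearly independent creation operators. They anticommute with
$\psi(\iota M)$, since $\int_{\gamma_j}(D_+b)e^Vdz=0$. Counting dimensions,
\[
S_M=\exp\Big(\sum_js_jx_j\Big)\,\Lambda(\theta_1,\dots,\theta_d)\cdot1 .
\]
The exponential factor preserves (\ref{BKP}). So by (\ref{cell}) the pure
spinors in $S_M$ with $\tau_0=1$ are the series (\ref{sym}). By Theorem
\ref{main} they all satisfy the constraints.

Let $\nu=0$, and write $\lambda(p)=-2\sum_js_j\int_{\gamma_j}pe^{2V}dz$. The
same formulas show that the pure spinor $\exp(\sum_js_jy_j)\cdot1$ is killed
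by $I=\pi M+(\C[z]\oplus0)$. In particular it satisfies the constraints. The
space $I$ also kills $\tau$, and $K^2=I\oplus U_{0,0}$. By Lemma \ref{spin}
with $k=0$, the two spinors are proportional, hence equal. The integral form
of this spinor is the computation of \cite[Section 8]{vdL}.

In both cases $\tau$ determines $M$, hence the $s_j$, and then the remaining
parameters.
\end{proof}

If $\gamma_1=\mathbb R$, the symmetric matrix integrals of \cite{vdL} are the
point $s_1=\rho_1=1$ of (\ref{sym}), with all other parameters zero. The
lattices in Theorem \ref{integrals} depend on $d$ parameters, whereas
(\ref{hyper}) has dimension $2d-1$. So for $d\ge2$ the general solution of
the BKP hierarchy and the Virasoro constraints is not one of these integrals.

\begin{thebibliography}{99}\small
\bibitem{AvM1} Adler M and van Moerbeke P, Symmetric random matrices and the
Pfaff lattice, arXiv:solv-int/9903009.
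\bibitem{AvM2} Adler M and van Moerbeke P, Toda versus Pfaff lattice and
related polynomials, \emph{Duke Math. J.} \textbf{112} (2002), 1--58.
\bibitem{BGS} Bershtein M, Grigorev A and Shchechkin A, $(1,k)$ CFT and RH
problem with the $c=-2$ case, arXiv:2607.18120.
\bibitem{BS} Bershtein M and Shchechkin A, Painlev\'e equations from
Nakajima--Yoshioka blowup relations, arXiv:1811.04050.
\bibitem{BF} Billig Y and Futorny V, Classification of irreducible
representations of Lie algebra of vector fields on a torus,
\emph{J. Reine Angew. Math.} \textbf{720} (2016), 199--216.
\bibitem{CLZ} Cassia L, Lodin R and Zabzine M, Virasoro constraints
revisited, arXiv:2102.05682.
\bibitem{Ch} Chevalley C, \emph{The Algebraic Theory of Spinors}, Columbia
University Press, 1954.
\bibitem{Ey} Eynard B, Solutions of loop equations are random matrices,
arXiv:1909.09372.
\bibitem{FN} Fadell E and Neuwirth L, Configuration spaces,
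\emph{Math. Scand.} \textbf{10} (1962), 111--118.
\bibitem{FL} Feigin B L and Lentner S D, Twisted vertex algebra modules for
irregular connections: a case study, arXiv:2411.16272.
\bibitem{FIK} Fokas A S, Its A R and Kitaev A V, The isomonodromy approach to
matrix models in 2D quantum gravity, \emph{Comm. Math. Phys.} \textbf{147}
(1992), 395--430.
\bibitem{JMU} Jimbo M, Miwa T and Ueno K, Monodromy preserving deformation of
linear ordinary differential equations with rational coefficients I,
\emph{Physica D} \textbf{2} (1981), 306--352.
\bibitem{KvdL} Kac V G and van de Leur J, The geometry of spinors and the
multicomponent BKP and DKP hierarchies, in \emph{The Bispectral Problem}, CRM
Proc. Lecture Notes \textbf{14}, Amer. Math. Soc., 1998, 159--202.
\bibitem{KS} Kac V and Schwarz A, Geometric interpretation of the partition
function of 2D gravity, \emph{Phys. Lett. B} \textbf{257} (1991), 329--334.
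\bibitem{vdL} van de Leur J, Matrix integrals and the geometry of spinors,
\emph{J. Nonlinear Math. Phys.} \textbf{8} (2001), 288--310,
arXiv:solv-int/9909028.
\bibitem{Ma} Malgrange B, Sur les d\'eformations isomonodromiques I, II, in
\emph{Math\'ematique et Physique}, Progr. Math. \textbf{37}, Birkh\"auser,
1983.
\bibitem{Mo} Moore G, Geometry of the string equations,
\emph{Comm. Math. Phys.} \textbf{133} (1990), 261--304.
\bibitem{Wi} Widom H, On the relation between orthogonal, symplectic and
unitary matrix ensembles, \emph{J. Stat. Phys.} \textbf{94} (1999), 347--363.
\end{thebibliography}

\end{document}
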